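\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}
\newtheorem*{lemma*}{Lemma}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Anytime Detection of Strategic Deviations:\\
A Short Proof via Reciprocal Wealth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A repeated game can be monitored by betting against equilibrium and raising an
alarm when the bettor's wealth reaches a threshold $b$. Gauthier, Bach, and
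Jordan proved that a uniform mixture of constant bets detects a deviation of
unknown gain $\eta$ within $12\log(6b/\eta)/\eta^2$ rounds on average. We give
a short elementary proof under the same hypotheses. A difference of squares and
the Cauchy--Schwarz inequality show that the expected reciprocal of the wealth
decays geometrically, and Markov's inequality finishes the argument. No Taylor
expansion, overshoot estimate, or form of Wald's identity is needed. The proof
also gives an exponential tail for the detection time and quantifies the speedup
from false discovery rate control.
\end{abstract}

\section{Introduction}

An equilibrium of a finite game is described by finitely many inequalities, each
saying that a certain player gains nothing on average from a certain deviation.
An observer of repeated play can test these inequalities.
\citet{babichenko} did so with a sample of fixed size. \citet{gbj} made the test
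sequential: the observer bets against each inequality and rejects equilibrium
once one of the resulting wealth processes is large.

Control of false alarms follows directly from Ville's inequality. The substance
lies in showing that a real violation is found quickly when its size $\eta$ is
unknown. This is the main quantitative theorem of \citet[Theorem~2.7]{gbj}: the
time $\tau$ at which the uniform mixture of constant bets first reaches $b>1$
satisfies
\begin{equation}
\label{eq:target}
\E[\tau]\le\frac{12\big(\log b+\log(4/\eta)+\log(3/2)\big)}{\eta^2}
=\frac{12\log(6b/\eta)}{\eta^2}.
\end{equation}

Their proof, the simplest earlier one we know, follows the \emph{logarithm} of
the wealth up to a \emph{random} time. It restricts the mixture to an interval
of bets and uses Jensen's inequality to place a random walk below the
log-wealth. It estimates the drift of this walk by integrating a Taylor bound.
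It then introduces a second stopping time, truncates it, bounds the overshoot,
applies Wald's identity, and removes the truncation. The later upper bound of
\citet{orabona} for general priors also goes through Jensen's inequality, a
drift estimate, and a stopping argument.

We study the \emph{reciprocal} of the wealth at a \emph{fixed} time. Three facts
make it easy to handle. First, the reciprocal of one betting factor has an
affine upper bound,
\[
\frac1{1-\lambda x}=\frac{1+\lambda x}{1-\lambda^2x^2}
\le\frac{1+\lambda x}{1-\lambda^2}
\qquad(|x|\le1,\ 0<\lambda<1),
\]
so the hypothesis on the mean applies to it directly. Second, its expectation
factors over independent rounds. Third, the reciprocal of an average is at most
the average of the reciprocals, so the estimate passes to the mixture. Markov's
inequality then bounds $\PP(\tau>t)$, and summing over $t$ gives
\eqref{eq:target}. The complete proof is Appendix~\ref{app:main}.

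We keep the restriction to an interval of bets from the earlier proofs.
Bounding a lower tail by a negative moment is the method of \citet{chernoff},
recently developed for test supermartingales by \citet{forreA,forreB}. Our
contribution is the observation that the first negative moment, estimated bet by
bet as above, is enough for \eqref{eq:target}. Appendix~\ref{app:related} gives
further comparisons.

We also record that the companion bound for stochastic games
\citep[Theorem~3.4]{gbj} is false as stated. Section~\ref{sec:stochastic} gives
a counterexample and a correction, independently of the rest of the paper.

\section{Detection in Repeated Normal-Form Games}
\label{sec:normal}

\paragraph{Notation and setup.}
Each player $i\in\{1,\dots,n\}$ has a finite action set $A_i$ and a payoff
function $u_i$ with values in $[0,1]$. The action profiles
$\mathbf a_t=(a_{i,t},a_{-i,t})$, $t\ge1$, are i.i.d. A \emph{deviation} is a
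pair $(i,a_i')$ with $a_i'\in A_i$, and there are $m:=\sum_i|A_i|$ of them. Each
deviation has its own i.i.d.\ increments
\[
X_t:=u_i(a_{i,t},a_{-i,t})-u_i(a_i',a_{-i,t})\in[-1,1],
\]
where we leave the pair out of the notation. Logarithms are natural,
$x\wedge y:=\min(x,y)$, and $\inf\varnothing:=\infty$.

\paragraph{Hypotheses.}
The null $\mathcal H_0$ says that $\E[X_1]\ge0$ for every deviation. This is the
coarse correlated equilibrium condition, and it is the Nash condition when the
players randomize independently. For $\eta\in(0,1]$, call a deviation
\emph{$\eta$-profitable} if $\E[X_1]\le-\eta$. The alternative $\mathcal H_1$
says that such a deviation exists.

\subsection{Sequential testing with mixtures of bets}

For each deviation, the wealth of the constant bet $\lambda\in(0,1]$, the wealth
of the uniform mixture, and the detection time for a threshold $b>1$ are
\[
W_t(\lambda):=\prod_{s=1}^t(1-\lambda X_s),\qquad
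M_t:=\int_0^1W_t(\lambda)\,d\lambda,\qquad
\tau:=\inf\{t\ge0:M_t\ge b\}.
\]
Note that $M_0=1$, and that $M_t>0$ because $W_t(\lambda)>0$ for $\lambda<1$.
The results of this section are proved in Appendix~\ref{app:normal}.

\paragraph{Family-wise error rate.}
The test runs all $m$ mixtures with $b=m/\alpha$, where $\alpha\in(0,1)$. For
completeness we include its validity \citep[Theorem~2.6]{gbj}, with the usual
proof.

\begin{proposition}
\label{prop:fwer}
Under $\mathcal H_0$, the probability that any of the $m$ mixtures ever reaches
$m/\alpha$ is at most $\alpha$. This remains true if $d\lambda$ is replaced by
any probability measure on $(0,1]$.
\end{proposition}

\paragraph{Detection time under the alternative.}
All that we need to know about the wealth is the following estimate.

\begin{lemma}
\label{lem:reciprocal}
For an $\eta$-profitable deviation and every integer $t\ge0$,
\[
\E\Big[\frac1{M_t}\Big]\le\frac3\eta\,e^{-2\eta^2t/9}.
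\]
\end{lemma}

The decay comes from the bets near $\eta/2$. Each round multiplies the expected
reciprocal wealth of a bet $\lambda<\eta$ by at most $1-\lambda(\eta-\lambda)$,
and $\lambda(\eta-\lambda)\ge2\eta^2/9$ on the middle third of $[0,\eta]$. The
factor $3/\eta$ is the reciprocal of the length of that interval. Since
$1/M_t>1/b$ until detection, the lemma makes late detection unlikely.

\begin{theorem}
\label{thm:main}
For an $\eta$-profitable deviation, every $b>1$, and every integer $t\ge0$,
\begin{gather}
\PP(\tau>t)\le\frac{3b}{\eta}\,e^{-2\eta^2t/9},\label{eq:tail}\\
\E[\tau]\le1+\frac{9\big(1+\log(3b/\eta)\big)}{2\eta^2}
\le\frac{10\log(3b/\eta)}{\eta^2}.\label{eq:mean}
\end{gather}
In particular, \eqref{eq:target} holds.
\end{theorem}

\paragraph{Detection time under false discovery rate control.}
\citet{gbj} also apply the e-BH rule of \citet{wang} to the current wealths.
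With uniform weights, its alarm time $\tau^{\rm FDR}$ is the first round at
which, for some $j\ge1$, at least $j$ of the $m$ mixtures have wealth at least
$m/(j\alpha)$. They prove that this alarm is never later than the family-wise
one (their Proposition~2.9), and they observe a speedup in experiments.
Lemma~\ref{lem:reciprocal} controls all the wealths at one common time, so it
gives a bound that improves with the number of profitable deviations.

\begin{corollary}
\label{cor:fdr}
If $k\ge1$ deviations are $\eta$-profitable, then $\tau^{\rm FDR}$ satisfies
\eqref{eq:tail} and \eqref{eq:mean} with $b=2m/((k+1)\alpha)$.
\end{corollary}

The increments of different deviations may depend on each other arbitrarily
within a round. When a fixed fraction of the deviations are $\eta$-profitable,
the bound does not grow with the size of the game.

\begin{remark}
Theorem~\ref{thm:main} holds for any increments in $[-1,1]$ that are adapted to
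a filtration $(\mathcal F_t)$ and satisfy $\E[X_t\mid\mathcal F_{t-1}]\le-\eta$.
Apply \eqref{eq:one-round} below conditionally on $\mathcal F_{t-1}$, and use
the tower property in place of independence.
\end{remark}

\section{Detection in Stochastic Games}
\label{sec:stochastic}

\paragraph{Setting.}
Play now moves through states $s_1,s_2,\dots$ in a finite set. The players
follow a stationary policy profile $\pi^{(1)}$ in place of a target $\pi$, and
$\pi_i(a\mid s)>0$ whenever $\pi_i^{(1)}(a\mid s)>0$. Under $\pi^{(1)}$ the
states form an ergodic Markov chain with transition matrix $Q$ and stationary
law $\mu$. For a player $i$ and $b>1$, let
\[
L_t:=\prod_{r=1}^t\frac{\pi_i^{(1)}(a_{i,r}\mid s_r)}{\pi_i(a_{i,r}\mid s_r)},
\qquad \tau_i:=\inf\{t\ge1:L_t\ge b\}.
\]
Put $d(s):=\mathrm{KL}\big(\pi_i^{(1)}(\cdot\mid s)\,\|\,\pi_i(\cdot\mid s)\big)$
and assume $\bar d:=\sum_s\mu(s)d(s)>0$. Let $C$ be the maximum of
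$|\log(\pi_i^{(1)}(a\mid s)/\pi_i(a\mid s))|$ over the pairs with
$\pi_i^{(1)}(a\mid s)>0$.

\paragraph{Dependence on mixing.}
Theorem~3.4 of \citet{gbj} asserts that $\E[\tau_i]\le(\log b+C)/\bar d$ when
the chain starts from $\mu$. Its proof takes the law of $s_t$ given the past to
be $\mu$, whereas stationarity gives this only for the unconditional law. A slow
chain can linger in states that reveal nothing, so the bound needs a further
term.

\begin{proposition}
\label{prop:stochastic}
The inequality $\E[\tau_i]\le(\log b+C)/\bar d$ fails for a two-state game
started from $\mu$. In general, the equation $h-Qh=d-\bar d$ has a solution, and
for every initial law
\[
\E[\tau_i]\le\frac{\log b+C+\max h-\min h}{\bar d}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:stochastic}. The correction is an instance of
the known Markov form of Wald's identity \citep{fuh,moustakides}, and it leaves
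the leading term $(\log b)/\bar d$ unchanged.

\section{Discussion}

The detection guarantee for normal-form games reduces to one fixed-time
estimate on $\E[1/M_t]$. That estimate bounds the mean of the detection time,
its tail, and the alarm time of the e-BH rule, and no process is ever evaluated
at a random time.

\textbf{Limitations and future work.}
We have not optimized constants, and the original argument can also be tuned to
give a constant below $12$. Like \eqref{eq:target}, our bound uses only the mean
and the range of the increments. Sharp asymptotics for a given law are governed
by the optimal logarithmic growth rate \citep{waudby,orabona}, which we do not
recover. It would be useful to know how close Corollary~\ref{cor:fdr} is to
optimal in its dependence on $k$.

\appendix

\section{Further Related Work}
\label{app:related}

Mixtures of bets go back to \citet{robbins} and \citet{cover}. Bounding a
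mixture below by its restriction to a set of good bets is a standard device
\citep{blum,orabonajun}. Another route to rejection times combines a regret
bound with a probabilistic estimate on the data \citep{chugg,durand,waudby}.
Summing fixed-time tail probabilities, as we do, is familiar from that line of
work, but we need no regret bound. Reciprocals of wealth also appear in the
numeraire property of the log-optimal bet $\lambda^*$ \citep{long}, which
\citet{waudby} use. That property gives $\E[1/W_t(\lambda^*)]\le1$, and we
obtain geometric decay by using smaller bets.

The closest result in technique is that of \citet[Corollary~4.3]{forreB}, which
bounds the type-II error given a bound on one conditional negative moment of
each one-round factor. The factors of the mixture itself behave badly in this
respect. Take $X_t\in\{-1,1\}$ with mean $-\eta$, where $\eta<1/2$. After an
initial run of wins of any length, the mixture stakes a fraction
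$\lambda\ge1/2$, and the reciprocal of its next factor has conditional mean
$(1-\lambda\eta)/(1-\lambda^2)>1$. This is why we estimate each constant bet
first and mix afterwards.

\section{Proofs for Section~\ref{sec:normal}}
\label{app:normal}

\subsection{Family-wise error rate}

\begin{proposition*}[Proposition~\ref{prop:fwer}]
Under $\mathcal H_0$, for any mixing distribution on $(0,1]$, the probability
that any of the $m$ mixtures ever reaches $m/\alpha$ is at most $\alpha$.
\end{proposition*}

\begin{proof}
Each factor $1-\lambda X_t$ is nonnegative, is independent of the past, and has
mean at most $1$. By Tonelli's theorem, each mixture is therefore a nonnegative
supermartingale starting at $1$. The inequality of \citet{ville} states that
such a process ever reaches $b$ with probability at most $1/b$. Take
$b=m/\alpha$ and sum over the $m$ deviations.
\end{proof}

\subsection{Detection time under the alternative}
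\label{app:main}

Write $c:=2\eta^2/9$.

\begin{lemma*}[Lemma~\ref{lem:reciprocal}]
For an $\eta$-profitable deviation and every integer $t\ge0$, we have
$\E[1/M_t]\le(3/\eta)e^{-ct}$.
\end{lemma*}

\begin{proof}
Let $\lambda\in J:=[\eta/3,2\eta/3]$, so that $0<\lambda<1$ and
$\lambda(\eta-\lambda)\ge c$. Since $|X_1|\le1$ and $\E[X_1]\le-\eta$,
\begin{equation}
\label{eq:one-round}
\E\Big[\frac1{1-\lambda X_1}\Big]
=\E\Big[\frac{1+\lambda X_1}{1-\lambda^2X_1^2}\Big]
\le\frac{1-\lambda\eta}{1-\lambda^2}
=1-\frac{\lambda(\eta-\lambda)}{1-\lambda^2}
\le1-c\le e^{-c}.
\end{equation}
By independence, $\E[1/W_t(\lambda)]\le e^{-ct}$. By the Cauchy--Schwarz
inequality,
\[
|J|^2\le\int_JW_t(\lambda)\,d\lambda\int_J\frac{d\lambda}{W_t(\lambda)}
\le M_t\int_J\frac{d\lambda}{W_t(\lambda)}.
\]
Divide by $|J|^2M_t$ and take expectations. Tonelli's theorem gives
$\E[1/M_t]\le e^{-ct}/|J|$, and $|J|=\eta/3$.
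\end{proof}

\begin{theorem*}[Theorem~\ref{thm:main}]
For an $\eta$-profitable deviation and $b>1$, put $K:=3b/\eta$. Then
$\PP(\tau>t)\le Ke^{-ct}$ for every integer $t\ge0$, and
$\E[\tau]\le1+(1+\log K)/c\le10(\log K)/\eta^2$. In particular,
\eqref{eq:target} holds.
\end{theorem*}

\begin{proof}
By Markov's inequality and the lemma,
\[
\PP(\tau>t)\le\PP(M_t<b)\le b\,\E[1/M_t]\le Ke^{-ct}.
\]
The function $x\mapsto1\wedge Ke^{-cx}$ is nonincreasing, so
\begin{equation}
\label{eq:sum}
\E[\tau]=\sum_{t\ge0}\PP(\tau>t)
\le1+\int_0^\infty\big(1\wedge Ke^{-cx}\big)\,dx
=1+\frac{1+\log K}{c}
\le\frac{10\log K}{\eta^2}.
\end{equation}
The last step uses $\log K>\log3>1$ and $\eta\le1$. Since $K<6b/\eta$, this
implies \eqref{eq:target}.
\end{proof}

\subsection{Detection time under false discovery rate control}

\begin{corollary*}[Corollary~\ref{cor:fdr}]
If $k\ge1$ deviations are $\eta$-profitable, then $\tau^{\rm FDR}$ satisfies
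\eqref{eq:tail} and \eqref{eq:mean} with $b=2m/((k+1)\alpha)$.
\end{corollary*}

\begin{proof}
Note that $b>1$, because $k\le m$ and $\alpha<1$. Consider the wealths at time
$t$ of the $k$ corresponding mixtures. If $\tau^{\rm FDR}>t$, then for each
$j\le k$ the $j$th largest of them is below $m/(j\alpha)$. The average of their
reciprocals then exceeds
\[
\frac1k\sum_{j=1}^k\frac{j\alpha}{m}=\frac{(k+1)\alpha}{2m}=\frac1b.
\]
By Lemma~\ref{lem:reciprocal}, this average has expectation at most
$(3/\eta)e^{-ct}$. Markov's inequality gives \eqref{eq:tail}, and the summation
\eqref{eq:sum} gives \eqref{eq:mean}.
\end{proof}

\section{Proofs for Section~\ref{sec:stochastic}}
\label{app:stochastic}

\begin{proposition*}[Proposition~\ref{prop:stochastic}]
The inequality $\E[\tau_i]\le(\log b+C)/\bar d$ fails for a two-state game
started from $\mu$. In general, $h-Qh=d-\bar d$ has a solution, and
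$\E[\tau_i]\le(\log b+C+\max h-\min h)/\bar d$ for every initial law.
\end{proposition*}

\begin{proof}
\emph{Counterexample.} Let the state in $\{0,1\}$ flip with probability
$\varepsilon\in(0,1)$ in each round, whatever the actions. This chain is ergodic
and $\mu$ is uniform. Player $i$ has two actions, and $\pi_i$ is uniform in both
states. The policy $\pi_i^{(1)}$ is uniform in state $0$ and equals $(3/4,1/4)$
in state $1$. Then $C=\log2$ and $\bar d=\frac18\log(27/16)$, so for $b=2$ the
asserted bound is less than $22$ for every $\varepsilon$. But $L_t=1$ as long as
only state $0$ has been visited, and hence
\[
\E[\tau_i]\ge\sum_{t\ge1}\PP(s_1=\dots=s_t=0)
=\sum_{t\ge1}\frac{(1-\varepsilon)^{t-1}}2=\frac1{2\varepsilon}.
\]
For $\varepsilon=1/100$ the right-hand side is $50$.

\emph{Corrected bound.} By ergodicity, the left kernel of $I-Q$ is spanned by
$\mu$. The function $d-\bar d$ has $\mu$-mean zero, so it lies in the range of
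$I-Q$, and $h$ exists. Put $Z_t:=\log L_t-t\bar d+h(s_{t+1})$. Given
$s_1,\mathbf a_1,\dots,\mathbf a_{t-1},s_t$, the increment $Z_t-Z_{t-1}$ is
bounded and has mean
\[
d(s_t)-\bar d+(Qh)(s_t)-h(s_t)=0.
\]
Thus $(Z_t)$ is a martingale, and optional stopping at a bounded time gives
$\E[Z_{\tau_i\wedge T}]=\E[h(s_1)]$ for each integer $T\ge1$. Since
$\log L_{\tau_i\wedge T}\le\log b+C$, it follows that
\[
\bar d\,\E[\tau_i\wedge T]\le\log b+C+\max h-\min h.
\]
Let $T\to\infty$ and use monotone convergence.
\end{proof}

\end{document}
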